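\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Coker}{Coker}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}
\title{On the singular multiparameter eigenvalue problem with a curve of solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

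\begin{abstract}
By a theorem of Atkinson, the eigenvalues of a nonsingular multiparameter eigenvalue problem can be read from its operator determinants. Ko\v{s}ir and Plestenjak proved the same for singular two-parameter problems with coprime characteristic polynomials and asked which points of a common factor should count as eigenvalues. We answer this question using the Koszul complex of the problem. For any number of parameters, if the projective solution set has dimension at most one, the points at which the operator determinants jointly lose rank are exactly the isolated and embedded points of the tensor product of the cokernels of the given pencils. Multiplicities agree, and so do Jordan structures in generic coordinates. This covers all two-parameter problems with at least one regular pencil. One implication needs the bound on the dimension only locally, while the other fails in dimension two. For two parameters and under a mild condition on the coordinates, we also determine which points have a common regular eigenvector. We show that this property is not preserved by unimodular equivalence.
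\end{abstract}
\end{frontmatter}

\section{Introduction}

For $k\ge2$ we study the \emph{$k$-parameter eigenvalue problem}
\begin{equation}\label{W}
W_i(\lambda)u_i:=(A_{i0}+\lambda_1A_{i1}+\cdots+\lambda_kA_{ik})u_i=0,\qquad i=1,\ldots,k,\tag{W}
\end{equation}
with $A_{ij}\in\CC^{n_i\times n_i}$ and nonzero $u_i\in\CC^{n_i}$. Put $V=\CC^{n_1}\otimes\cdots\otimes\CC^{n_k}$, and let $A_{ij}^\dagger$ and $W_i^\dagger$ denote $A_{ij}$ and $W_i$ acting on the $i$th factor. The \emph{operator determinants} $\Delta_0,\ldots,\Delta_k$ are defined by
$$\Delta(\xi)=\sum_{j=0}^k\xi_j\Delta_j=\det\left[\begin{matrix}\xi_0&\cdots&\xi_k\\ A_{10}^\dagger&\cdots&A_{1k}^\dagger\\ \vdots&&\vdots\\ A_{k0}^\dagger&\cdots&A_{kk}^\dagger\end{matrix}\right],$$
and they give the associated system
\begin{equation}\label{D}
\Delta_jz=\lambda_j\Delta_0z,\qquad j=1,\ldots,k.\tag{$\Delta$}
\end{equation}
If $\Delta_0$ is invertible, the matrices $\Delta_0^{-1}\Delta_j$ commute and their joint eigenvalues are the solutions of (\ref{W}) \cite{Atkinson}. If no $\Delta(\xi)$ is invertible, the problem is called \emph{singular}. Such problems are also solved through (\ref{D}) in practice, see, e.g., \cite{HMP}, so one needs to know what the eigenvalues of the pencils in (\ref{D}) represent.

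For $k=2$ and regular $W_1,W_2$ with coprime determinants, Muhi\v{c} and Plestenjak \cite{MP} proved that the finite eigenvalues of (\ref{W}) and (\ref{D}) agree when all of them are simple. Ko\v{s}ir and Plestenjak \cite[Theorems 10 and 11]{KP} allowed multiple eigenvalues, after a generic rotation of the parameters. When the determinants have a common factor, they proved that isolated solutions are still eigenvalues of (\ref{D}). Their examples show that some points of the common curve are eigenvalues of (\ref{D}) too, and they left the description of these points open. Such points matter in applications. In \cite[Theorem 4.1]{P}, critical points of eigencurves are shown to give eigenvalues of $\Delta_1-\lambda\Delta_0$ for a particular problem in which every solution lies on the common curve.

We need two definitions. We use homogeneous coordinates $x=(x_0:\cdots:x_k)$ with $\lambda_j=x_j/x_0$, write $W_i(x)=\sum_jx_jA_{ij}$, and call
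$$\Sigma=\{x\in\PP^k:\ \det W_1(x)=\cdots=\det W_k(x)=0\}$$
the \emph{solution set}. A finite point is written as $p=(p_1,\ldots,p_k)$. We identify $\xi\in\CC^{k+1}$ with the linear form $\sum_j\xi_jx_j$ and denote its zero set by $H_\xi$. Let $\cO_p$ be the local ring of rational functions defined at $p$, and let $\mathfrak m_p$ be its maximal ideal. After division by a linear form that does not vanish at $p$, each $W_i$ is a matrix over $\cO_p$. For finite $p$ we always divide by $x_0$.

\begin{definition}\label{def:W}
For $p\in\PP^k$ let
$$M_p=\Coker W_1\otimes_{\cO_p}\cdots\otimes_{\cO_p}\Coker W_k,$$
and let $E_p\subset M_p$ consist of the elements annihilated by a power of $\mathfrak m_p$. We call $p$ an \emph{eigenvalue of} (\ref{W}) if $E_p\ne0$. Its \emph{multiplicity} is $m_p=\dim_\CC E_p$.
\end{definition}

We have $M_p\neq0$ exactly when $p\in\Sigma$, and $E_p=M_p$ at an isolated point of $\Sigma$. Away from a common curve we thus recover \cite[Definition 1]{KP}. The remaining eigenvalues are the \emph{embedded points} of commutative algebra. For $k=2$, Theorem \ref{thm:sylv} describes the finite eigenvalues by a matrix equation.

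\begin{definition}\label{def:D}
Let $\rho=\max_\xi\rank\Delta(\xi)$.
\begin{enumerate}
\item[a)] A point $p\in\PP^k$ is an \emph{eigenvalue of} (\ref{D}) if $\rank\Delta(\xi)<\rho$ whenever $\xi(p)=0$. For finite $p$ this says that all linear combinations of the matrices $\Delta_j-p_j\Delta_0$ have rank less than $\rho$.
\item[b)] A vector $z$ is a \emph{common regular eigenvector} for a finite point $p$ if $\Delta_jz=p_j\Delta_0z$ and $z\notin\cR(\Delta_j,\Delta_0)$ for $j=1,\ldots,k$. Here $\cR$ denotes the minimal reducing subspace, see Section \ref{sec:aux}.
\end{enumerate}
\end{definition}

In \cite{KP}, the eigenvalues of (\ref{D}) are the points that satisfy b). On a common curve a) and b) differ, and we treat both.

Our main result is that the eigenvalues of (\ref{W}) and (\ref{D}) agree, with multiplicities, whenever $\dim\Sigma\le1$. For $k=2$ this holds as soon as one of $\det W_1$, $\det W_2$ is not identically zero, so neither coprimality nor a rotation is needed. The result follows from a simultaneous block triangular form of $\Delta_0,\ldots,\Delta_k$.

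Section \ref{sec:aux} collects the tools, and Section \ref{sec:koszul} expresses the operator determinants through a Koszul complex. In Section \ref{sec:eig} we show, for an arbitrary problem, that each eigenvalue of (\ref{W}) at which $\Sigma$ has local dimension at most one is an eigenvalue of (\ref{D}). We then prove the equivalence for $\dim\Sigma\le1$ and give a counterexample with $\dim\Sigma=2$. In Section \ref{sec:curve} we take $k=2$ and find all common regular eigenvectors for $p$, provided that the vertical and the horizontal line through $p$ are not both in $\Sigma$. This answers the question of \cite{KP} in its original form.

Some ingredients have a history. Grunenfelder and Ko\v{s}ir \cite{GK} used local algebra to describe root subspaces at isolated eigenvalues. Resultant matrices are commonly obtained from the cohomology of a twisted complex, see Eisenbud and Schreyer \cite{ES}, and see \cite{BFMT} for nonsingular multiparameter problems. Lemma \ref{lem:mult} is a computation of this kind, based on the classical comparison map between two Koszul complexes. What we add is the analysis of the case where the complex has higher homology along a curve.

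\section{Auxiliary results}\label{sec:aux}

We use the following consequences of the Kronecker canonical form (KCF), see \cite{Gantmacher} and \cite[Section 2]{KP}. The \emph{minimal reducing subspace} $\cR(A,B)$ of a pencil $A-\lambda B$ is spanned by the Kronecker chains of its right singular blocks. Equivalently, it is spanned by the values of all \emph{polynomial null vectors}, i.e., polynomial vectors $v$ with $(A-\lambda B)v(\lambda)\equiv0$.

If the Jordan blocks of $A-tB$ at $t=0$ have sizes $d_1,\ldots,d_s$, then over the local ring at $t=0$ the pencil is equivalent to $\diag(I,t^{d_1},\ldots,t^{d_s},0)$. Put $S_m=\CC[t]/(t^m)$. For $m$ larger than all $d_i$, the cokernel of the pencil over $S_m$ is therefore
\begin{equation}\label{eq:smith}
S_{d_1}\oplus\cdots\oplus S_{d_s}\oplus(\hbox{a free $S_m$-module}).
\end{equation}

\begin{lemma}\label{lem:block}
Let a block upper triangular matrix over a local ring have diagonal blocks $R,E,L$. Suppose that, modulo the maximal ideal, $R$ has full row rank and $L$ has full column rank. Then the matrix is equivalent to $\diag(I_r,E,0)$, where $r$ is the number of rows of $R$ plus the number of columns of $L$.
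\end{lemma}

\begin{proof}
The blocks $R$ and $L$ are equivalent to $[\,I\ \ 0\,]$ and $[\,I\ \ 0\,]^T$. Column operations clear the rest of the first block row, and row operations clear the rest of the last block column.
\end{proof}

\begin{lemma}\label{lem:local}
Let $p$ be an isolated point of $\Sigma\cap H_\xi$, let $\eta(p)\ne0$, and let $t$ act on $M_p$ as multiplication by $h=\xi/\eta$. For all large $m$, the $S_m$-module $M_p/h^mM_p$ is the direct sum of $E_p$ and a free module.
\end{lemma}

\begin{proof}
The module $\overline M=M_p/E_p$ has no nonzero submodule of finite length. The kernel and the cokernel of $h$ on $\overline M$ are supported in $\Sigma\cap H_\xi$, so they have finite length. Hence $h$ is injective on $\overline M$ and $e=\dim\overline M/h\overline M$ is finite. The $S_m$-module $\overline M/h^m\overline M$ has $e$ generators and dimension $me$, so it is free. If $h^mE_p=0$, the injectivity of $h^m$ on $\overline M$ gives an exact sequence
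$$0\to E_p\to M_p/h^mM_p\to\overline M/h^m\overline M\to0,$$
which splits.
\end{proof}

We write $\cO$ for the structure sheaf of $\PP^k$. The sheaves $\cO(-1),\ldots,\cO(-k)$ have no cohomology. The only cohomology of $\cO$ is $H^0(\cO)=\CC$, and the only cohomology of $\cO(-k-1)$ is $H^k(\cO(-k-1))$, which we identify with $\CC$. The cohomology of a coherent sheaf vanishes above the dimension of its support. For these facts see \cite[III.5.1 and III.2.7]{Hartshorne}. We also need the acyclicity lemma.

\begin{theorem}[{\cite[Lemme I.1.8]{PS}}]\label{thm:PS}
Let $0\to F_s\to\cdots\to F_0$ be a complex of finite free modules over a regular local ring of dimension at least $s$. If its homology in all positive degrees has finite length, then this homology is zero.
\end{theorem}

\section{The Koszul complex}\label{sec:koszul}

The operators $W_1^\dagger,\ldots,W_k^\dagger$ commute. They define a Koszul complex $K$ on $\PP^k$ with terms
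$$K_r=\cO(-r)\otimes\textstyle\bigwedge^r\CC^k\otimes V,\qquad r=0,\ldots,k,$$
and differential
$$\partial(\varepsilon_{i_1}\cdots\varepsilon_{i_r}\otimes v)=\sum_{s=1}^r(-1)^{s-1}\varepsilon_{i_1}\cdots\widehat{\varepsilon_{i_s}}\cdots\varepsilon_{i_r}\otimes W_{i_s}^\dagger v,$$
where $\varepsilon_1,\ldots,\varepsilon_k$ is a basis of $\CC^k$. Let $\cH_r$ be its homology sheaves. The stalk of $\cM:=\cH_0$ at $p$ is $M_p$. The largest subsheaf $\cE\subset\cM$ with finite support has stalks $E_p$. In particular, (\ref{W}) has finitely many eigenvalues, each of finite multiplicity.

\begin{lemma}\label{lem:hom}
All $\cH_r$ are supported in $\Sigma$. If $\Sigma$ has dimension at most $d$ at $p$, then $(\cH_r)_p=0$ for $r>d$.
\end{lemma}

\begin{proof}
The complex $K$ is the tensor product of the two-term complexes given by the $W_i$, so it is exact wherever one $W_i$ is invertible. Suppose that $\bigoplus_{r>d}(\cH_r)_p\ne0$, and let $\mathfrak q$ be a minimal prime of its support. As this support lies in $\Sigma$, the regular local ring $(\cO_p)_{\mathfrak q}$ has dimension at least $k-d$. Theorem \ref{thm:PS}, applied to $K_k\to\cdots\to K_d$ localized at $\mathfrak q$, gives a contradiction.
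\end{proof}

We denote hypercohomology by $\HH$, with $K_r$ placed in cohomological degree $-r$.

\begin{lemma}\label{lem:mult}
The natural map $\beta:V=H^0(K_0)\to\HH^0(K)$ is an isomorphism, and $\HH^1(K(-1))=0$. There is an isomorphism $\alpha:V\to\HH^0(K(-1))$ such that
$$\xi\cdot\alpha(z)=\beta(\Delta(\xi)z)$$
for all linear forms $\xi$ and all $z\in V$.
\end{lemma}

\begin{proof}
The sheaves $K_1,\ldots,K_k$ have no cohomology, so $\beta$ is an isomorphism. Neither do $K_0(-1),\ldots,K_{k-1}(-1)$, so projection onto the last term gives $\HH^i(K(-1))\cong H^{i+k}(K_k(-1))$. For $i=1$ this is zero, and for $i=0$ we get an isomorphism $\pi:\HH^0(K(-1))\to V$.

Let $G$ be the Koszul complex of $x_0,\ldots,x_k$ tensored with $V$. Thus $G_r=\cO(-r)\otimes\bigwedge^r\CC^{k+1}\otimes V$, and the differential is the derivation with $\partial\theta_j=x_j$ on a basis $\theta_0,\ldots,\theta_k$. Let $G'$ be the truncation $G_k\to\cdots\to G_0$. Since $G$ is exact on $\PP^k$, the map $\partial:G_{k+1}\to G_k$ is a quasi-isomorphism from $G_{k+1}$, placed in degree $-k$, to $G'$.

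Put $\omega_i=\sum_j\theta_jA_{ij}^\dagger$. Then $\partial\omega_i=W_i^\dagger$, and this commutes with $\omega_l$ for $l\ne i$. Therefore
$$\varphi(\varepsilon_{i_1}\cdots\varepsilon_{i_r}\otimes v)=\omega_{i_1}\cdots\omega_{i_r}v,\qquad i_1<\cdots<i_r,$$
defines a chain map $\varphi:K\to G'$. It induces maps
$$\psi_m:\HH^0(K(m))\to\HH^0(G'(m))\cong H^k(\cO(m-k-1))\otimes V$$
that commute with multiplication by linear forms.

In the basis $(-1)^j\theta_0\cdots\widehat{\theta_j}\cdots\theta_k$ of $\bigwedge^k\CC^{k+1}$, the map $\varphi_k$ has components $\Delta_0,\ldots,\Delta_k$, and $\partial:G_{k+1}\to G_k$ has components $x_0,\ldots,x_k$. We can thus compute the image of $u\in\HH^0(K(-1))$ in $H^k(G_k(-1))=V^{k+1}$ in two ways, and obtain
$$\Delta_j\pi(u)=x_j\psi_{-1}(u)=\psi_0(x_ju),\qquad j=0,\ldots,k.$$
As $\varphi_0$ is the identity, $\psi_0\beta$ is the composition $H^0(G_0)\to\HH^0(G')\cong V$. It is bijective because $G_1,\ldots,G_k$ have no cohomology. It is a scalar $c\ne0$ because $G$ is a scalar complex tensored with $V$. We take $\alpha=c\pi^{-1}$.
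\end{proof}

Composing $\alpha$ and $\beta$ with the map $K\to\cM$, we get linear maps
$$\delta:V\to H^0(\cM(-1)),\qquad \iota:V\to H^0(\cM),$$
where $\iota(v)$ is the class of the constant vector $v$, and
\begin{equation}\label{eq:key}
\xi\cdot\delta(z)=\iota(\Delta(\xi)z).
\end{equation}
Taking $\xi=x_0$ shows that at a finite point $p$ the germ $\delta(z)_p$ is the class of $\Delta_0z$ in $M_p$.

\section{Comparison of the eigenvalues of (\ref{W}) and (\ref{D})}\label{sec:eig}

We begin with the direction from (\ref{W}) to (\ref{D}). It needs no global assumption, so $\Sigma$ may have components of any dimension elsewhere, for instance at infinity.

\begin{theorem}\label{thm:WtoD}
Let {\rm(\ref{W})} be an arbitrary $k$-parameter problem.
\begin{enumerate}
\item[a)] Let $\Pi$ be a set of isolated points of $\Sigma\cap H_\xi$ at which the linear form $\eta$ does not vanish. The Jordan blocks of multiplication by $\xi/\eta$ on $\bigoplus_{p\in\Pi}E_p$, counted with repetitions, occur among the Jordan blocks of $\Delta(\xi)-t\Delta(\eta)$ at $t=0$.
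\item[b)] If $p$ is an eigenvalue of {\rm(\ref{W})} and $\Sigma$ has dimension at most one at $p$, then $p$ is an eigenvalue of {\rm(\ref{D})}. Moreover, $\xi(p)^{m_p}$ divides all $\rho\times\rho$ minors of $\Delta(\xi)$ as polynomials in $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $\cC$ be the mapping cone of
$$\xi-t\eta:K(-1)\otimes S_m\to K\otimes S_m.$$
By Lemma \ref{lem:mult} and the long exact sequence of the cone, $\HH^0(\cC)$ is the cokernel of $\Delta(\xi)-t\Delta(\eta)$ over $S_m$.

Since $t$ is nilpotent, $\xi-t\eta$ is invertible outside $H_\xi$. So $\cC$ is exact outside $\Sigma\cap H_\xi$, and its hypercohomology is a direct sum over the connected components of this set. A point $p\in\Pi$ is such a component. It contributes to $\HH^0(\cC)$ the stalk of the zeroth homology, which is
$$(M_p\otimes S_m)/(h-t)(M_p\otimes S_m)=M_p/h^mM_p,\qquad h=\xi/\eta.$$
By Lemma \ref{lem:local}, for large $m$ the module $\bigoplus_{p\in\Pi}E_p$ is a direct summand of the cokernel, and all its Jordan blocks have size less than $m$. The claim follows from (\ref{eq:smith}) and the uniqueness of the Jordan form.

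b) Fix $\eta$ with $\eta(p)\ne0$ and $\rank\Delta(\eta)=\rho$. A generic hyperplane $H_\zeta$ through $p$ contains none of the finitely many curves of $\Sigma$ through $p$, so a) applies to it. The pencil $\Delta(\zeta)-t\Delta(\eta)$ has normal rank $\rho$, and its Jordan blocks at $0$ have total size at least $m_p$. Hence $\rank\Delta(\zeta)<\rho$, and $t^{m_p}$ divides all $\rho\times\rho$ minors of the pencil. By continuity, both statements hold for all $\zeta$ with $\zeta(p)=0$. Finally, every $\xi$ is uniquely of the form $\zeta-t\eta$ with $\zeta(p)=0$, and then $t=-\xi(p)/\eta(p)$.
\end{proof}

Now let $\dim\Sigma\le1$. We call $\xi$ \emph{admissible} if $\Sigma\cap H_\xi$ is finite. The other forms vanish on a curve of $\Sigma$, so they lie in finitely many subspaces of $\CC^{k+1}$ of codimension at least two. For each eigenvalue $p$ of (\ref{W}) we fix a linear form $\eta_p$ with $\eta_p(p)\ne0$, taking $\eta_p=x_0$ if $p$ is finite.

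\begin{theorem}\label{thm:form}
Let $\dim\Sigma\le1$. There exist constant nonsingular matrices $P$ and $Q$ such that, for all $\xi$,
\begin{equation}\label{eq:form}
P\Delta(\xi)Q=\left[\begin{matrix}R(\xi)&*&*\\0&E(\xi)&*\\0&0&L(\xi)\end{matrix}\right],
\end{equation}
where $E(\xi)$ is the operator on $\bigoplus_pE_p$ that acts on $E_p$ as multiplication by $\xi/\eta_p$. For every admissible $\xi$, the block $R(\xi)$ has full row rank and $L(\xi)$ has full column rank. The first block of columns corresponds to $\Ker\delta$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:hom}, the only homology sheaves of $K$ are $\cM$ and $\cH_1$, and both are supported in $\Sigma$. This gives exact sequences
$$0\to H^1(\cH_1(m))\to\HH^0(K(m))\to H^0(\cM(m))\to H^2(\cH_1(m))=0,$$
compatible with multiplication by linear forms. So $\delta$ and $\iota$ are surjective, with kernels isomorphic to $H^1(\cH_1(-1))$ and $H^1(\cH_1)$. Consider the chains
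$$\Ker\delta\subset\delta^{-1}H^0(\cE(-1))\subset V,\qquad
\Ker\iota\subset\iota^{-1}H^0(\cE)\subset V.$$
By (\ref{eq:key}), each $\Delta(\xi)$ maps the first chain into the second. Bases adapted to the chains give (\ref{eq:form}), and it remains to identify the diagonal blocks.

The middle block is $\xi:H^0(\cE(-1))\to H^0(\cE)$. If we identify $\cE(-1)_p$ with $E_p$ through multiplication by $\eta_p$, it takes the stated form.

Let $\xi$ be admissible. By Lemma \ref{lem:mult}, $R(\xi)$ is the map on $H^1$ induced by $\xi:\cH_1(-1)\to\cH_1$. The kernel and the cokernel of this sheaf map are supported in the finite set $\Sigma\cap H_\xi$, so they have no higher cohomology. Factoring the map through its image, we see that $R(\xi)$ is surjective.

The block $L(\xi)$ is a restriction of $\xi:H^0((\cM/\cE)(-1))\to H^0(\cM/\cE)$. The kernel of the underlying sheaf map has finite support, so it is zero by the maximality of $\cE$. Thus $L(\xi)$ is injective.
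\end{proof}

On the summands that belong to finite eigenvalues, $E(x_0)$ is the identity and $E(x_1),\ldots,E(x_k)$ commute. These matrices take the place of Atkinson's $\Delta_0^{-1}\Delta_j$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\dim\Sigma\le1$. This holds, in particular, if $k=2$ and at least one of $W_1,W_2$ is regular.
\begin{enumerate}
\item[a)] A point of $\PP^k$ is an eigenvalue of {\rm(\ref{W})} if and only if it is an eigenvalue of {\rm(\ref{D})}.
\item[b)] The greatest common divisor of the $\rho\times\rho$ minors of $\Delta(\xi)$ is $\prod_p\xi(p)^{m_p}$.
\item[c)] Suppose that $x_j-\gamma x_0$ is admissible and that no eigenvalue satisfies $x_0=x_j=0$. Then the Jordan blocks of $\Delta_j-\lambda\Delta_0$ at $\lambda=\gamma$ are exactly those of multiplication by $\lambda_j$ on $\bigoplus E_p$, where $p$ runs over the finite eigenvalues with $p_j=\gamma$.
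\item[d)] Suppose that no point of $\Sigma$ satisfies $x_0=x_j=0$. Then $\cR:=\cR(\Delta_j,\Delta_0)$ equals $\Ker\delta$, so it is the same for all such $j$. A finite point $p$ is an eigenvalue if and only if there is a vector $z\notin\cR$ with
$$(\Delta_l-p_l\Delta_0)z\in\Delta_0\cR,\qquad l=1,\ldots,k.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:form} and Lemma \ref{lem:block}, over the local ring of $\CC^{k+1}$ at any admissible form, $\Delta(\xi)$ is equivalent to $\diag(I_r,E(\xi),0)$, where $r$ is fixed. Multiplication by $\xi/\eta_p$ on $E_p$ has the single eigenvalue $\xi(p)/\eta_p(p)$. So $\det E(\xi)$ is a nonzero multiple of $\prod_p\xi(p)^{m_p}$, and $\rho=r+\sum_pm_p$. At every admissible form, the ideal of $\rho\times\rho$ minors is therefore generated locally by $\det E(\xi)$. The forms that are not admissible contain no hypersurface, and b) follows.

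One implication in a) is Theorem \ref{thm:WtoD}. If $q$ is not an eigenvalue of (\ref{W}), then a generic $\xi$ with $\xi(q)=0$ is admissible and vanishes at no eigenvalue of (\ref{W}). For such $\xi$ the block $E(\xi)$ is invertible and $\rank\Delta(\xi)=\rho$, so $q$ is not an eigenvalue of (\ref{D}).

For c) we apply Lemma \ref{lem:block} over the local ring at $\lambda=\gamma$, which reduces the pencil to $\diag(I_r,E(x_j-\lambda x_0),0)$. For an infinite eigenvalue $p$ we have $x_j(p)\ne0$, so the corresponding summand is invertible. For a finite one it is multiplication by $\lambda_j-\lambda$.

In d), every nonzero combination of $x_0$ and $x_j$ is admissible, since a curve in its zero set would meet the subspace $x_0=x_j=0$. Hence $R(x_j)-\lambda R(x_0)$ has full row rank for all $\lambda\in\CC\cup\{\infty\}$. Its KCF has only right singular blocks, which gives $\Ker\delta\subset\cR$. The other two diagonal blocks are injective for generic $\lambda$, so all polynomial null vectors of $\Delta_j-\lambda\Delta_0$ take values in $\Ker\delta$. Thus $\cR=\Ker\delta$, and $\Delta_0\cR=\Ker\iota$ because $R(x_0)$ is surjective. By (\ref{eq:key}), the condition on $z$ says that $\delta(z)$ is a nonzero section annihilated by all linear forms that vanish at $p$. Such sections correspond to the nonzero elements of $M_p$ annihilated by $\mathfrak m_p$. They exist if and only if $E_p\ne0$, and $\delta$ is surjective.
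\end{proof}

For $k=2$, a generic rotation of the parameters ensures the assumptions in c) for both $j$ and all $\gamma$, even if $\Sigma$ contains the line at infinity. The theorem then gives the whole finite regular part of both pencils in (\ref{D}).

The next example shows that the bound on $\dim\Sigma$ cannot be raised, even if all $W_i$ are regular.

\begin{example}\label{ex:cubic}
Let $\Sigma=\{f=0\}\subset\PP^3$ be a smooth cubic surface, with the usual basis $l,e_1,\ldots,e_6$ of its Picard group and hyperplane class $H=3l-\sum e_i$ \cite[V.4]{Hartshorne}. For each of the $72$ classes $T$ of twisted cubics, $\cO_\Sigma(T)$ is the cokernel of a $3\times3$ matrix of linear forms with determinant $f$ \cite[Section 6]{Beauville}. Let $W_1,W_2,W_3$ correspond to
$$T_1=2l-e_4-e_5-e_6,\qquad T_2=H+e_1-e_4,\qquad T_3=H+e_4-e_3.$$
Then $T_1+T_2+T_3=3H+\ell-\ell'$, where the lines $\ell=e_1$ and $\ell'=l-e_1-e_2$ meet in a point $p$. The sheaf $\cM=\cO_\Sigma(3H+\ell-\ell')$ is a line bundle on $\Sigma$, so (\ref{W}) has no eigenvalues. The modules $M_q$ are free of rank one over the local rings of $\Sigma$, and nothing in them distinguishes $p$. We show that $p$ is nevertheless an eigenvalue of (\ref{D}).

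The cycles $\varepsilon_1\otimes(fW_1^{-1})^\dagger v-\varepsilon_i\otimes(fW_i^{-1})^\dagger v$, $i=2,3$, induce an isomorphism $\cM(-3)^2\cong\cH_1$. This can be checked locally, where each $W_i$ is equivalent to $\diag(1,1,f)$. There $K$ is the sum of exact complexes and the Koszul complex of $(f,f,f)$, whose first homology is free over $\cO_\Sigma$ on $\varepsilon_1-\varepsilon_2$ and $\varepsilon_1-\varepsilon_3$. We also see that all $\cH_r$ are locally free on $\Sigma$.

If $\Gamma=\Sigma\cap H_\xi$ is a smooth curve, the cone of $\xi:K(-1)\to K$ thus has homology sheaves $\cH_r|_\Gamma$. Since $\Gamma$ is elliptic and $\cM|_\Gamma$ has degree $9$, Lemma \ref{lem:mult} gives
$$\dim\Coker\Delta(\xi)=h^0(\cM|_\Gamma)+h^1(\cH_1|_\Gamma)=9+2h^1(\cO_\Gamma(\ell-\ell')).$$
A generic plane meets $\ell$ and $\ell'$ in different points, so the last term is zero and $\rho=18$. For a generic plane through $p$ the bundle $\cO_\Gamma(\ell-\ell')$ is trivial. Hence $\rank\Delta(\xi)\le16$ whenever $\xi(p)=0$.
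\end{example}

\section{Regular eigenvectors on a common curve}\label{sec:curve}

We turn to part b) of Definition \ref{def:D}. The first step works for any $k$.

\begin{lemma}\label{lem:reg}
Let $\dim\Sigma\le1$, let $p$ be finite, and let at least one of the forms $x_j-p_jx_0$ be admissible. Suppose that $\Delta_lz=p_l\Delta_0z$ for $l=1,\ldots,k$. Then $z$ is a common regular eigenvector if and only if the class of $\Delta_0z$ in $M_p$ is nonzero. In that case $p$ is an eigenvalue of {\rm(\ref{W})}.
\end{lemma}

\begin{proof}
By (\ref{eq:key}), all linear forms that vanish at $p$ annihilate $\delta(z)$. So $\delta(z)$ is supported at $p$, and its germ, the class of $\Delta_0z$, lies in $E_p$.

Let $v(t)$ be a polynomial null vector of $\Delta_l-t\Delta_0$. Then $(\lambda_l-t)\delta(v(t))_p=0$ for each $t\in\CC$. Thus $\delta(v(t))_p=0$ for $t\ne p_l$, and hence for all $t$, as this expression is polynomial in $t$. So $\delta(z)_p\ne0$ implies $z\notin\cR(\Delta_l,\Delta_0)$ for every $l$.

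If $\delta(z)_p=0$, then $z\in\Ker\delta$. Let $x_j-p_jx_0$ be admissible. By Theorem \ref{thm:form}, $R_t=R(x_j-tx_0)$ has a rational right inverse $N_t$ without a pole at $t=p_j$. The rational null vector $z-N_tR_tz$ equals $z$ at $t=p_j$. Clearing denominators shows that $z\in\cR(\Delta_j,\Delta_0)$.
\end{proof}

From now on $k=2$, and at least one of the pencils $W_i=A_i+\lambda B_i+\mu C_i$ is regular. We have
$$\Delta_0=B_1\otimes C_2-C_1\otimes B_2,\quad\Delta_1=C_1\otimes A_2-A_1\otimes C_2,\quad\Delta_2=A_1\otimes B_2-B_1\otimes A_2.$$
We identify $V$ with $\CC^{n_1\times n_2}$, so that $F\otimes G$ acts as $Z\mapsto FZG^T$. Let $\cI$ be the module of pairs $(X,Y)$ of $n_1\times n_2$ matrices over $\CC[\lambda,\mu]$ that solve
\begin{equation}\label{eq:sylv}
W_1X=YW_2^T.
\end{equation}
We call a solution \emph{essential} at $p=(\lambda_0,\mu_0)$ if it vanishes at $p$ but does not belong to $(\lambda-\lambda_0)\cI+(\mu-\mu_0)\cI$. This notion refers to $W_1$ and $W_2$ only.

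\begin{theorem}\label{thm:sylv}
Let $k=2$, let $W_1$ or $W_2$ be regular, and let $p=(\lambda_0,\mu_0)\in\CC^2$.
\begin{enumerate}
\item[a)] The point $p$ is an eigenvalue if and only if {\rm(\ref{eq:sylv})} has a solution that is essential at $p$.
\item[b)] Suppose that the lines $\lambda=\lambda_0$ and $\mu=\mu_0$ are not both contained in $\Sigma$. A constant matrix $Z$ is a common regular eigenvector for $p$ if and only if
$$\tau(Z)=\big(Z(W_2-W_2(p))^T,\ (W_1-W_1(p))Z\big)$$
is a solution of {\rm(\ref{eq:sylv})} that is essential at $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
A shift of the parameters replaces $\Delta_1$ and $\Delta_2$ by $\Delta_1-\lambda_0\Delta_0$ and $\Delta_2-\mu_0\Delta_0$, so we may take $p=(0,0)$. Put $d(X,Y)=W_1X-YW_2^T$. Then $\cI=\Ker d$, and $M_p$ is the localization of $\Coker d$. The elements annihilated by $\lambda$ and $\mu$ are the same in $\Coker d$ and in $M_p$.

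A pair vanishes at $p$ if and only if it has the form $\sigma=\mu a-\lambda b$ with polynomial pairs $a,b$. Since $\lambda$ and $\mu$ are coprime, $\sigma\in\cI$ if and only if
\begin{equation}\label{eq:v}
d(a)=\lambda v,\qquad d(b)=\mu v
\end{equation}
for a polynomial matrix $v$. We claim that $\sigma$ is then essential if and only if $v\notin\im d$. If $v=d(c)$, then $\sigma=\mu(a-\lambda c)-\lambda(b-\mu c)$, and both brackets lie in $\cI$. Conversely, if $\sigma=\mu a'-\lambda b'$ with $a',b'\in\cI$, then $a-a'=\lambda c$ for some $c$. So $\lambda v=\lambda d(c)$, and the claim follows.

The matrices $v$ that occur in (\ref{eq:v}) represent exactly the elements of $\Coker d$ annihilated by $\lambda$ and $\mu$. A nonzero such element exists if and only if $E_p\ne0$, which proves a).

For b), we have $\tau(Z)=\mu a-\lambda b$ with $a=(ZC_2^T,C_1Z)$ and $b=-(ZB_2^T,B_1Z)$, and
$$d(a)=\lambda\Delta_0Z-\Delta_1Z,\qquad d(b)=\mu\Delta_0Z-\Delta_2Z.$$
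So $\tau(Z)\in\cI$ if and only if $\Delta_1Z=\Delta_2Z=0$, and then (\ref{eq:v}) holds with $v=\Delta_0Z$. The claim above and Lemma \ref{lem:reg} complete the proof.
\end{proof}

As a special case we recover Theorems 10 and 11 of \cite{KP} without the rotation, and the second of them without coprimality.

\begin{corollary}
Let $k=2$, let $W_1$ or $W_2$ be regular, and suppose that $p\in\CC^2$ lies on no curve of $\Sigma$. Then $p$ has a common regular eigenvector if and only if $p\in\Sigma$.
\end{corollary}

\begin{proof}
No line through $p$ lies in $\Sigma$, so necessity follows from Lemma \ref{lem:reg}. Let $p\in\Sigma$ and $Z=u_1u_2^T$, where $0\ne u_i\in\Ker W_i(p)$. By Lemma \ref{lem:hom}, $(\cH_1)_p=(\cH_2)_p=0$. This means that $U\mapsto(UW_2^T,W_1U)$ is an isomorphism from $\cO_p^{n_1\times n_2}$ onto $\cI_p$. It maps the nonzero constant $Z$ to $\tau(Z)$, so $\tau(Z)\notin\mathfrak m_p\cI_p$ and $\tau(Z)$ is essential.
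\end{proof}

\begin{example}\label{ex:corank}
Let both pencils be regular, and write $\det W_i=gq_i$ with $q_1,q_2$ coprime. If $\rank W_i(p)=n_i-1$ for $i=1,2$, then $W_i$ is equivalent to $\diag(I,gq_i)$ over $\cO_p$, and $M_p=\cO_p/(gq_1,gq_2)$. The submodule $gM_p$ has finite length, and the quotient $\cO_p/(g)$ has no nonzero submodule of finite length. Hence
$$E_p=gM_p\cong\cO_p/(q_1,q_2).$$
So $m_p$ is the intersection multiplicity of the curves $q_1=0$ and $q_2=0$, whether or not $p$ lies on the common curve.
\end{example}

\begin{example}
Let $p=(0,0)$ and $s=\lambda+\mu$. For the five problems of \cite[Section 5]{KP}, in their order, $M_p$ is
\begin{gather*}
\cO_p/\mathfrak m_p\oplus\cO_p/(\lambda-\mu),\qquad \cO_p/(\lambda-\mu),\qquad \big(\cO_p/\mathfrak m_p\oplus\cO_p/(s)\big)^2,\\
\Coker W_1,\qquad \big(\cO_p/(s^2,\lambda s)\oplus\cO_p/(s^2)\big)^2.
\end{gather*}
This gives $m_p=1,0,2,0,2$, which are the numbers of blocks $J_1(0)$ found there.
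\end{example}

Condition a) of Theorem \ref{thm:sylv} depends only on the cokernels of $W_1$ and $W_2$, while condition b) also uses their linear form. The next example shows that this cannot be avoided.

\begin{example}\label{ex:unimod}
We take
$$W_1=\left[\begin{matrix}\lambda+\mu&1\\0&\lambda-\mu\end{matrix}\right],\quad
\widetilde W_1=\left[\begin{matrix}\lambda-\mu&1\\0&\lambda+\mu\end{matrix}\right],\quad
W_2=\left[\begin{matrix}\lambda+\mu&1\\0&\lambda+2\mu\end{matrix}\right].$$
Both $W_1$ and $\widetilde W_1$ are unimodularly equivalent over $\CC[\lambda,\mu]$ to $\diag(1,\lambda^2-\mu^2)$. By Example \ref{ex:corank}, the origin is an eigenvalue of multiplicity one for both pairs $(W_1,W_2)$ and $(\widetilde W_1,W_2)$.

For the first pair, $\Delta_0=\diag(0,1,2,3)$ and
$$\Delta_1=\left[\begin{matrix}0&1&-1&0\\0&0&0&-2\\0&0&0&-1\\0&0&0&0\end{matrix}\right],\qquad
\Delta_2=\left[\begin{matrix}0&-1&1&0\\0&0&0&1\\0&0&0&-1\\0&0&0&0\end{matrix}\right].$$
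Both minimal reducing subspaces are spanned by $e_1$, so $e_2+e_3$ is a common regular eigenvector.

For the second pair, $\widetilde\Delta_0=\diag(2,3,0,1)$, $\widetilde\Delta_2=\Delta_2$, and $\widetilde\Delta_1$ is obtained from $\Delta_1$ by changing the signs of the entries $(1,2)$ and $(3,4)$. Now $\Ker\widetilde\Delta_1\cap\Ker\widetilde\Delta_2$ is spanned by $e_1$. Since $(\widetilde\Delta_1-\lambda\widetilde\Delta_0)(e_1-2\lambda e_3)\equiv0$, there is no common regular eigenvector.

Thus no condition that is invariant under unimodular equivalence of the $W_i$ can describe the points with a common regular eigenvector. This excludes all conditions on the characteristic polynomials and on the ranks of $W_i(\lambda,\mu)$, such as those tested in \cite[Section 5]{KP}.
\end{example}

\begin{example}
Let $W=A+\lambda B+\mu C$ and $f=\det W$. Assume that $C$ is nonsingular and that $f$ and $f_\lambda=\partial f/\partial\lambda$ are coprime. The solutions of $f=f_\lambda=0$ are called \emph{2D points} in \cite{P}, where they are computed from the problem
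$$W_1=W,\qquad W_2=\left[\begin{matrix}W&0\\B&W\end{matrix}\right].$$
We show that its finite eigenvalues are exactly the 2D points.

By the product rule, a local equivalence of $W$ induces one of $W_2$. So if $W(p)$ has corank one, then
$$M_p\cong\cO_p/(f)\oplus\cO_p/(f,f_\lambda),\qquad E_p\cong\cO_p/(f,f_\lambda).$$
If the corank is larger, $p$ is a 2D point. Put $F=\Coker W$. The natural surjection $\cM\to F\otimes F$ is an isomorphism at all finite points other than the 2D points, so its kernel has finite length at $p$. The antisymmetric part of $F_p\otimes F_p$ also has finite length, and it is nonzero because $F_p$ needs at least two generators. Its preimage in $M_p$ is a nonzero submodule of finite length, so $E_p\ne0$.

Since $C$ is nonsingular, $(0:0:1)\notin\Sigma$, and Theorem \ref{thm:main}\,c) applies for $j=1$ and all $\gamma$. Hence every finite eigenvalue of $\Delta_1-\lambda\Delta_0$ is the first coordinate of a 2D point. Under the above assumptions this is the converse of \cite[Theorem 4.1(2)]{P}.
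\end{example}

\section{Conclusion}

Once embedded points are counted as eigenvalues, Atkinson's relation between (\ref{W}) and (\ref{D}) holds, with multiplicities, for every $k$-parameter problem whose projective solution set has dimension at most one. For two parameters this removes the coprimality assumption of \cite{MP,KP}. Theorem \ref{thm:sylv} describes the points with a common regular eigenvector, except where a vertical and a horizontal line of $\Sigma$ cross, a case that a rotation removes. By Example \ref{ex:unimod}, a search for common regular eigenvectors can miss an eigenvalue on a common curve, whereas the rank condition of Definition \ref{def:D} finds all of them.

For $k\ge3$ and a solution set with components of dimension two or more, we have proved only Theorem \ref{thm:WtoD}, and Example \ref{ex:cubic} shows that the converse fails in general. We do not know whether the converse holds at finite points when all such components lie at infinity.

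\end{document}
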